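\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exmp}[thm]{Example}

\newcommand{\g}{\Gamma}

\begin{document}

\title[A short proof for correlation clustering]{A Short Proof of a $2$-Approximation for Correlation Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Correlation clustering asks for a partition of the vertices of a signed graph that conflicts with as few edge signs as possible. Parsaei-Majd introduced a combinatorial algorithm for this problem, with approximation ratio $2$ on a class of signed graphs defined by a condition on induced cycles and three forbidden subgraphs. We give a short, self-contained proof of this guarantee. Each disagreement made by the algorithm has a weakly negative triangle of its own, and the number of these triangles is at most twice the optimum.
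\end{abstract}

\maketitle

\section{Introduction}

In correlation clustering, objects are to be grouped according to pairwise judgements of similarity, which may be incomplete and inconsistent. The input is a \emph{signed graph} $\g$, that is, a finite simple graph with each edge labelled positive or negative. A \emph{clustering} is a partition of the vertex set into any number of parts, called \emph{clusters}. An edge is a \emph{disagreement} if it is positive and joins two clusters, or is negative and lies within one. The aim is to have few disagreements.

The problem is due to Bansal, Blum and Chawla \cite{BBC}, who found a constant-factor approximation for complete graphs. For general graphs on $n$ vertices, Demaine, Emanuel, Fiat and Immorlica \cite{DEFI} obtained the ratio $O(\log n)$ and proved equivalence with minimum multicut. In 2025, Parsaei-Majd \cite{PM} proposed the \emph{C.C Algorithm}. The main result of that paper, Theorem~2.9, states that the algorithm has ratio $2$ on a certain class of signed graphs. The argument there first studies the structure of an optimal clustering and of chains of positive triangles. It then compares the two clusterings by cases, according to the position of a maximum matching. Gottstein, Parsaei-Majd and Zaslavsky \cite{GPZ} give a short proof and a converse of one lemma of \cite{PM}, but we know of no other proof of the main result.

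In this paper, we prove that result by comparing both clusterings with a single count of triangles. The proof uses one elementary lemma twice. It needs no structural information about optimal clusterings, and it does not depend on the choice of matching or the order of merges. No outside result is used, but two of the ideas are standard. Charging disagreements to triangles with one negative edge, and bounding the optimum by a fractional packing of such triangles, goes back to \cite{BBC}. Splitting a cycle along a chord, as in Lemma~\ref{lem:triangle}, is the usual reduction to chordless cycles in graph partitioning and structural balance; see \cite{CR,TDM}. What we add is the two applications of that lemma, which replace the case analysis.

We keep the terminology of \cite{PM}. A cycle is \emph{strongly positive} if it has no negative edge, \emph{weakly negative} if it has exactly one, and \emph{induced} if it has no chord of either sign. The condition on cycles is the following.
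\begin{itemize}
\item[(T)] Every induced cycle of $\g$ that is strongly positive or weakly negative is a triangle.
\end{itemize}
The three forbidden subgraphs, which are not required to be induced, are:
\begin{itemize}
\item[(a)] two weakly negative triangles sharing their negative edge;
\item[(b)] two strongly positive triangles $xzu$ and $yzv$ sharing only the vertex $z$, together with a negative edge $xy$;
\item[(c)] any three weakly negative triangles sharing a positive edge.
\end{itemize}
In \cite{PM} these graphs are specified by Figure~9. Our descriptions are taken from the accompanying text, not the drawings: from Lemmas~2.2 and~2.4 and their proofs for (a) and (b), and from the caption for (c).

\section{The algorithm and its approximation ratio}

We begin by restating the algorithm of \cite{PM}. Ties may be broken arbitrarily.

\medskip
\noindent\textbf{C.C Algorithm.}
\begin{itemize}
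\item[(1)] Each vertex incident with no positive edge forms a cluster by itself.
\item[(2)] Take the union of all strongly positive triangles. The vertex set of each connected component of this union forms a cluster.
\item[(3)] Choose a maximum matching of positive edges on the vertices not yet clustered. Each matched pair forms a cluster.
\item[(4)] Each vertex still left forms a cluster by itself.
\item[(5)] Among the pairs of clusters joined by some positive edge and by no negative edge, merge a pair joined by the most positive edges.
\item[(6)] Repeat (5) as long as such a pair exists.
\end{itemize}

Write $Sol(\g)$ for the output, $Opt(\g)$ for an optimal clustering, and $D(\cdot)$ for the number of disagreements. For every signed graph, $Sol(\g)$ has three properties.
\begin{itemize}
\item[(P1)] Each cluster is connected by the positive edges inside it.
\item[(P2)] Each strongly positive triangle lies inside one cluster.
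\item[(P3)] Two clusters joined by a positive edge are also joined by a negative edge.
\end{itemize}
Indeed, (P1) and (P2) hold after step (4) and are preserved by each merge, and (P3) is the stopping rule.

\begin{exmp}\label{ex:star}
For $k\geqslant 1$, take positive edges $xy,xz_1,\dots,xz_k$ and negative edges $yz_1,\dots,yz_k$. Steps (1) and (2) do nothing, and step (3) may choose the matching $\{xy\}$. No merge is then possible, so the output has $k$ disagreements. The clustering $\{y\},\{x,z_1,\dots,z_k\}$ has only one. For $k=2$ this graph satisfies (T) and contains none of (a), (b), (c). Thus the factor $2$ in Theorem~\ref{thm:main} can be attained.
\end{exmp}

The following lemma supplies all the triangles we need.

\begin{lem}\label{lem:triangle}
Let $\g$ satisfy \textup{(T)}, and let $F$ be a set of positive edges. If a path in $F$ joins the ends of a negative edge, then some triangle of $\g$ has exactly two edges in $F$.
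\end{lem}

\begin{proof}
The path and the negative edge form a cycle with exactly one edge outside $F$. Let $C$ be a shortest cycle with exactly one edge outside $F$, and call that edge $g$. A chord would split $C$ into two shorter cycles, one of which again has exactly one edge outside $F$: the cycle containing $g$ if the chord is in $F$, and the other cycle if it is not. So $C$ is induced. Only $g$ can be negative, so $C$ is a triangle by (T).
\end{proof}

\begin{thm}[{\cite[Theorem 2.9]{PM}}]\label{thm:main}
Let $\g$ be a signed graph that satisfies \textup{(T)} and contains none of \textup{(a), (b), (c)} as a subgraph. Then the C.C Algorithm is a $2$-approximation on $\g$.
\end{thm}

\begin{proof}
Let $t$ be the number of weakly negative triangles of $\g$. We show that
\begin{equation}\label{eq:main}
D(Sol(\g))\leqslant t\leqslant 2D(Opt(\g)).
\end{equation}

\emph{No cluster of $Sol(\g)$ contains a negative edge.}
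Only step (2) could put a negative edge inside a cluster. Suppose it does, and let $F$ be the set of edges of strongly positive triangles. Lemma~\ref{lem:triangle} gives a triangle $xyz$ with $xz,yz\in F$ and $xy\notin F$. The edge $xy$ is negative, since otherwise it would belong to $F$. Choose strongly positive triangles $xzu$ and $yzv$. As $xy$ is negative, $u\neq y$ and $v\neq x$. Hence $\g$ contains (a) if $u=v$, and (b) if $u\neq v$, a contradiction.

\smallskip
\emph{Each disagreement $e$ of $Sol(\g)$ is the only disagreement on some weakly negative triangle.}
By the previous paragraph, $e$ is a positive edge between two clusters $A$ and $B$. Now let $F$ consist of $e$ and all edges inside $A$ or inside $B$. These edges are positive, they connect $A\cup B$ by (P1), and a negative edge joins $A$ to $B$ by (P3). So Lemma~\ref{lem:triangle} gives a triangle with exactly two edges in $F$. Its vertices lie in $A\cup B$, so its third edge $g\notin F$ joins $A$ to $B$. The triangle therefore consists of $g$, an edge inside a cluster, and a second edge between $A$ and $B$. This last edge is in $F$, so it is $e$. By (P2), $g$ is negative. Thus the triangle is weakly negative and $e$ is its only disagreement. Distinct disagreements receive distinct triangles, and so $D(Sol(\g))\leqslant t$.

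\smallskip
\emph{Each weakly negative triangle contains a disagreement of $Opt(\g)$.}
Indeed, if both of its positive edges lie inside clusters, then so does its negative edge. Since (a) and (c) are forbidden, every edge lies on at most two weakly negative triangles. Hence $t\leqslant 2D(Opt(\g))$.
\end{proof}

\section{Conclusion}

We have derived the main theorem of \cite{PM} from the two inequalities in \eqref{eq:main}. The proof remains valid if step (3) is omitted and the merges are made in any order. Also, (c) enters only in the final count. If we assume instead that every positive edge lies on at most $k$ weakly negative triangles, where $k\geqslant1$, the same proof gives the ratio $k$. Example~\ref{ex:star} attains this ratio.

Every signed chordal graph satisfies (T), and \cite{PM} suggests studying these graphs without the forbidden subgraphs. A constant ratio there would need a different algorithm. Each of the following chordal families contains just one of the three subgraphs, and each has unbounded ratio as $k\geqslant 3$ grows.
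\begin{itemize}
\item For (a), join both ends of a negative edge $xy$ positively to $k$ further vertices. The algorithm separates $x$ from $y$ and makes at least $k$ disagreements, while a single cluster has one.
\item For (b), start from the graph (b). Using new vertices, extend $x$ and $y$ to disjoint positive cliques $X$ and $Y$ of order $k$, and join every vertex of $X$ negatively to every vertex of $Y$. The algorithm returns one cluster, with $k^2$ disagreements, while separating $Y$ from the rest gives two.
\item For (c), take Example~\ref{ex:star}.
\end{itemize}

Finally, our lower bound on the optimum counts all weakly negative triangles, whereas \cite{PM} works with edge-disjoint weakly negative cycles. The count can give the better bound. Consider the wheel with five positive spokes and a negative rim, an odd flow-star in the terminology of Lange \cite{Lange}. Its only weakly negative cycles are its five triangles, and at most two of them are edge-disjoint. Each edge lies on at most two triangles, so every clustering has at least three disagreements. Since no three of the triangles pairwise share edges, this example also shows that the criterion in \cite[Theorem~2.7]{PM} for the edge-disjoint bound to be exact fails as stated. Theorem~\ref{thm:main} does not depend on that criterion.

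\end{document}
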